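# Multi-layered Gaussian Priors in the Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine what becomes of multi-layered Gaussian priors with an exponential length-scale link in dimension four, where the layers are no longer functions. We renormalise the spectral Galerkin method with one explicit constant per layer and keep the length-scales above the resolution limit. If every hyperprior layer has noise intensity $\beta<8\pi^2$, the approximations converge in probability at a polynomial rate, at any depth, and the posteriors converge as well. In the limit, each layer solves an elliptic equation whose potential is the multiplicative chaos of the previous layer. We then show that the threshold $8\pi^2$ is sharp at every layer. For one hyperprior layer we classify all power-law renormalisations. In particular, the unrenormalised prior collapses to zero.

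## 1. Introduction

A prior for a Bayesian inverse problem should have a continuum limit, since otherwise the inference depends on the discretisation [1]. The total variation prior is a well-known example of what can go wrong [2].

A flexible class of priors is obtained by writing a Matérn field as the solution of a stochastic partial differential equation (SPDE) [3], letting another field control its length-scale [4], and iterating [5]. Emzir, Lasanen, Purisha, Roininen and Särkkä [6] study the system
$$
-\Delta u_i+\kappa^2(u_{i-1})u_i=\sqrt{\beta_i}\,\kappa^{2-d/2}(u_{i-1})\,w_i,\qquad i=0,\dots,J, \tag{1}
$$
on the $d$-dimensional torus. Here the $w_i$ are independent white noises and $\kappa(u_{-1})=\kappa_0>0$ is constant. Their algorithm uses $\kappa(u)=e^u$. They prove that spectral Galerkin approximations converge in probability for $d\le3$, where the layers are continuous. Later work on the approximation and statistical behaviour of such priors also uses function-valued layers [7–9].

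We ask what happens for $d=4$, the dimension of a time-dependent three-dimensional target. The layers are then logarithmically correlated distributions, so the length-scale $e^{-u_{i-1}}$ has no pointwise meaning. To our knowledge, this case has not been considered.

The exponential of one such field is Kahane's Gaussian multiplicative chaos [10, 11]. With
$$\theta_i=\beta_i/(8\pi^2),$$
the chaos parameter of $e^{2u_i}$ is $\gamma=2\sqrt{\theta_i}$. The closest earlier result is due to Dello Schiavo, Herry, Kopfer and Sturm [12]. They show that for $\gamma<2$ the chaos of a polyharmonic field charges no set of zero $H^1$-capacity, and they construct the associated Dirichlet form. This essentially gives a meaning to the equation for $u_1$, but it does not address deeper layers or the Galerkin system. Semilinear elliptic SPDEs with exponential nonlinearities in four dimensions are solved in [13] and [14], in ranges corresponding to $\theta<4-2\sqrt3$ and $\theta<1/2$. Chaos in the diffusion coefficient is treated through Wick products in [15].

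The main contribution of this article is a convergence theorem for (1) in dimension four, at arbitrary depth and with a sharp threshold. Let $n$ be the largest retained frequency.

- If $\theta_i<1$ in every hyperprior layer, then multiplying the length-scales by constants of order $n^{\theta_i}$ gives a non-degenerate limit (Theorem 3.7).
- The first layer with $\theta_i\ge1$ makes the next layer diverge (Theorem 4.1). This happens although chaos itself exists up to $\theta=2$.
- With one hyperprior layer, a factor $n^a$ gives a non-degenerate limit if and only if $a=\theta_0<1$ (Theorem 4.2).

In general, our scheme also imposes a floor $n^{-b}$, $b<1$, on the length-scales. The limit does not depend on $b$. No floor is needed if $J=1$, or if all hyperprior layers have $\beta_i\le13.5$. The latter includes the value $\beta_i=1$ used in the analysis of [6].

There are two difficulties. The potentials must converge strongly enough to control the next layer throughout the range $\theta<1$. Moreover, the Galerkin method has no maximum principle, while exponentiation requires pointwise variance bounds with the exact leading constant. We start by proving an approximate maximum principle. We then measure potentials in the norm dual to $H^1\cap L^\infty$, as suggested by the decomposition of measures in [16], and show that convergence in this norm passes from one layer to the next. The splitting of a layer into a stationary field and a remainder follows [17]. Chaos moments of order close to one are also used in [13].

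The article is organised as follows. Section 2 defines the approximations and the limit system. Section 3 proves convergence and Section 4 proves sharpness. Section 5 treats the posterior, and Section 6 concludes.

### 1.1. Notation

Let $\mathbb T=\mathbb R^4/\mathbb Z^4$. We denote by $H_n$ the real trigonometric polynomials with frequencies $|k|_\infty\le n$, and by $P_n$ the projection onto $H_n$. The $L^p$ norm is $\|\cdot\|_p$ and the Schatten norm of order four is $\|\cdot\|_{(4)}$. Constants $C<\infty$ and $c>0$ may change from line to line.

Put $\lambda_k=4\pi^2|k|^2$. Let $G$ denote both the zero-mean Green function of $-\Delta$ and convolution with it. Let $S_t=e^{t\Delta}$, with kernel $p_t$, and let $K_\varepsilon$ be the kernel of $8\pi^2S_\varepsilon G^2$. The formulas $G=\int_0^\infty(p_t-1)\,dt$ and $K_\varepsilon=8\pi^2\int_0^\infty t(p_{t+\varepsilon}-1)\,dt$ give
$$
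G\ge-C,\qquad K_\varepsilon(x)=\log\frac1{|x|+\sqrt\varepsilon}+O(1)\quad(0\le\varepsilon\le1). \tag{2}
$$
Comparison with integrals gives
$$
t_n:=8\pi^2\!\!\sum_{0<|k|_\infty\le n}\!\!\lambda_k^{-2}=\log n+O(1),\qquad
\sum_{k\ne0}\big|1_{|k|_\infty\le n}-e^{-\lambda_k/n^2}\big|\lambda_k^{-2}\le C. \tag{3}
$$

We use two standard Gaussian facts.

**(S)** A centred Gaussian field in $H_n$, $n\ge2$, with pointwise variance at most $\sigma^2$ satisfies $\mathbb E\|\cdot\|_\infty^2\le C\sigma^2\log n$. For each $\delta>0$, its supremum norm is at most $(\sqrt8+\delta)\sigma\sqrt{\log n}$ with probability tending to one. Both statements follow from Bernstein's inequality and a union bound over a grid of $C_\delta n^4$ points.

**(K)** (Kahane's inequality [10, 11].) Let $X,Y$ be continuous centred Gaussian fields on a cube $Q$ with $\mathbb EX(x)X(y)\le\mathbb EY(x)Y(y)$. For convex $F$ of polynomial growth,
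$$\mathbb EF\Big(\int_Qe^{2X-2\mathbb EX^2}\Big)\le\mathbb EF\Big(\int_Qe^{2Y-2\mathbb EY^2}\Big).$$

## 2. Finite-dimensional approximations

For $d=4$ and $\kappa(u)=e^u$, system (1) formally reads $(-\Delta+e^{2u_{i-1}})u_i=\sqrt{\beta_i}\,w_i$. As in the convergence analysis of [6], the $\beta_i>0$ are free parameters.

### 2.1. The renormalised Galerkin system

For a positive continuous potential $V$, put
$$A_V=-\Delta+V,\qquad \mathcal E_V(\phi,\psi)=\int\nabla\phi\cdot\nabla\psi+\int V\phi\psi,\qquad \mathcal E_V(\phi)=\mathcal E_V(\phi,\phi).$$
The Galerkin solution $R_n(V)f\in H_n$ is defined by $\mathcal E_V(R_n(V)f,\phi)=\langle f,\phi\rangle$ for all $\phi\in H_n$. The operator $R_n(V)$ is symmetric, and
$$
\langle f,R_n(V)f\rangle=\sup_{0\ne\phi\in H_n}\frac{\langle f,\phi\rangle^2}{\mathcal E_V(\phi)}\le\langle f,A_V^{-1}f\rangle. \tag{4}
$$

Fix $b\in(0,1)$. Starting from $V^n_{-1}=\kappa_0^2$, define
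$$
u_i^n=\sqrt{\beta_i}\,R_n(V^n_{i-1})w_i,\qquad W_i^n=e^{2u_i^n-2\theta_it_n},\qquad V_i^n=\min(W_i^n,n^{2b}). \tag{5}
$$
This is the Galerkin system of [6] with two changes. The constant $\theta_it_n$ is subtracted from $u_i^n$ before exponentiation, and the length-scale $(V_i^n)^{-1/2}$ has the floor $n^{-b}$.

### 2.2. The limit system

Call a finite measure $M\neq0$ *diffuse* if it charges no set of zero $H^1$-capacity. We integrate $H^1$ functions against $M$ through their quasi-continuous representatives. An $H^1$-convergent sequence then has an $M$-a.e. convergent subsequence, and the form $\int|\nabla\phi|^2+\int\phi^2dM$ is closed on $H^1\cap L^2(M)$ [18, Sections 2.1 and 6.1]. The associated operator $A_M$ on $L^2(\mathbb T)$ has compact resolvent and trivial kernel. It therefore has a bounded inverse.

A *renormalised solution* consists of random distributions $u_0,\dots,u_J$ and random diffuse measures $M_{-1}=\kappa_0^2\,dx,\ M_0,\dots,M_{J-1}$ such that
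$$
\langle u_i,f\rangle=\sqrt{\beta_i}\,\langle w_i,A_{M_{i-1}}^{-1}f\rangle,\qquad
M_i=\lim_{\varepsilon\to0}e^{2S_\varepsilon u_i-2\theta_iK_{2\varepsilon}(0)}\,dx. \tag{6}
$$
Here $f$ is any smooth function, and the limit is weak convergence in probability. By induction, $M_{i-1}$ depends only on $w_0,\dots,w_{i-1}$, so the pairing with $w_i$ is a Wiener integral. Since (6) is a recursion, there is at most one renormalised solution.

## 3. Convergence analysis

We begin with deterministic estimates. Let $G_V$ be the kernel of $A_V^{-1}$, and put $\tau=A_V^{-1}1$ and $T=T(V)=\int\tau$.

**Lemma 3.1.** *With an absolute constant $C$, the following hold.*

(a) *$\|A_V^{-1}(V\phi)\|_\infty\le\|\phi\|_\infty$ and $\int V\tau=1$.*

(b) *$0\le\tau\le T+C$ and $\|\nabla\tau\|_2^2\le T$. The norms of $A_V^{-1}$ on $L^\infty$ and on $L^2$ are at most $T+C$.*

(c) *$0\le G_V(x,y)\le G(x-y)+T+C$. For $k\ne0$, the $k$-th Fourier coefficient of $G_V(x,\cdot)$ has modulus at most $2/\lambda_k$.*

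*Proof.* The maximum principle gives $G_V\ge0$. Since $A_V^{-1}V=1$, both $\pi_x=G_V(x,\cdot)V$ and $V\tau$ are probability densities. This proves (a). The equations $-\Delta\tau=1-V\tau$ and $-\Delta G_V(x,\cdot)=\delta_x-\pi_x$ give
$$\tau=T-G(V\tau),\qquad G_V(x,\cdot)=\tau(x)+G(x-\cdot)-G\pi_x.$$
Together with $G\ge-C$, these yield the bound on $\tau$ and (c). Finally, $\mathcal E_V(\tau)=T$, and the operator bounds follow from $\int G_V(x,y)\,dy=\tau(x)$ and Schur's test. ∎

The next lemma transfers these bounds to the Galerkin operator. It is the reason for the floor.

**Lemma 3.2.** *Let $V\le n^{2b}$ and $T(V)\le T_0$. For $n\ge n_0(b)$,*
$$\|R_n(V)-A_V^{-1}P_n\|_{L^2\to L^\infty}\le Cn^{-c},$$
*and the kernel of $8\pi^2R_n(V)^2$ is at most $\log\frac1{|x-y|+1/n}+C$. Here $c=c(b)$ and $C=C(b,T_0)$.*

*Proof.* Fix a smooth even function $0\le\chi\le1$ supported in $[-1,1]^4$ and equal to one near zero. Let $\chi_n$ be the Fourier multiplier $\chi(k/n)$. By Poisson summation, the kernel of $G(\chi_{2n}-\chi_n)$ has $L^1$ norm at most $Cn^{-2}$. Summing over dyadic multiples of $n$ gives the same bound for $G(I-\chi_n)$. Since $I-P_n=(I-P_n)(I-\chi_n)$ and the Lebesgue constant of $P_n$ is $O(\log^4n)$,
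$$\|G(I-P_n)\|_{L^\infty\to L^\infty}\le Cn^{-2}\log^4n.$$

Let $\psi=R_n(V)f$ and $z=G(I-P_n)(V\psi)$. The Galerkin equation is $A_V\psi=P_nf-\Delta z$, so
$$\psi-A_V^{-1}P_nf=z-A_V^{-1}(Vz).$$
By Lemma 3.1(a), the right side is bounded by $2\|z\|_\infty\le Cn^{2b-2}\log^4n\,\|\psi\|_\infty$. For large $n$ this gives
$$\|\psi-A_V^{-1}P_nf\|_\infty\le Cn^{-c}\|A_V^{-1}P_nf\|_\infty. \tag{7}$$

The kernel of $A_V^{-1}P_n$ is $g_x=P_nG_V(x,\cdot)$. We use first the Fourier bound in Lemma 3.1(c) with (3), and then the pointwise bound with the positivity of $S_t$:
$$
\langle g_x,g_y\rangle\le\langle S_{1/n^2}G_V(x,\cdot),G_V(y,\cdot)\rangle+C\le\frac{K_{1/n^2}(x-y)}{8\pi^2}+C.
$$
In particular $\|g_x\|_2^2\le C\log n$, so (7) proves the first claim. The kernel of $R_n(V)$ thus differs from $g_x$ by $O(n^{-c})$ in $L^2$, uniformly in $x$. The second claim now follows from (2). ∎

For a function $\phi$ and a distribution $F$, put
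$$\|\phi\|_\diamond=\|\phi\|_\infty+\|\nabla\phi\|_2,\qquad\|F\|_*=\sup\{|\langle F,\phi\rangle|:\phi\in C^\infty,\ \|\phi\|_\diamond\le1\}.$$
The first norm is submultiplicative. The second is dominated both by the total variation norm and by the $H^{-1}$ norm. Conversely, the Hahn–Banach theorem, applied to the embedding $\phi\mapsto(\phi,\nabla\phi)\in C\times L^2$, gives a decomposition
$$F=\mu+h,\qquad\|\mu\|_{TV}\le\|F\|_*,\qquad\|h\|_{H^{-1}}\le\|F\|_*. \tag{8}$$

Fix integers $n_j\in[2^j,2^{j+1})$, $j\ge1$. We call a sequence of positive continuous potentials *admissible* if
$$V_j\le n_j^{2b}\ \text{ for large }j,\qquad\|V_{j+1}-V_j\|_*\le C2^{-cj},\qquad\lim_j\int V_j>0. \tag{9}$$
Such a sequence converges weakly to a measure $M\ne0$, and $\|V_j-M\|_*\le C2^{-cj}$. We will show that one layer of (5) turns an admissible sequence into another one.

In the following lemmas, $(V_j)$ is deterministic and admissible. We write $A_j=A_{V_j}$ and $F_j=V_{j+1}-V_j$. Constants $C$ may depend on the sequence. Exponents $c$ depend on it only through the exponent in (9).

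**Lemma 3.3.** *We have $\sup_jT(V_j)<\infty$. The measure $M$ is diffuse, and $A_j^{-1}f\to A_M^{-1}f$ in $H^1$ for bounded $f$.*

*Proof.* Suppose that $T(V_j)\to\infty$ along a subsequence. By Lemma 3.1 and Poincaré's inequality, the functions $\phi_j=A_j^{-1}1/T(V_j)$ are bounded in $\|\cdot\|_\diamond$ and tend to $1$ in $L^2$, while $\int\phi_jV_j\to0$. For fixed $l\le j$,
$$\int\phi_jV_j\ge\int\phi_jV_l-C2^{-cl}.$$
Hence $\int V_l\le C2^{-cl}$, which contradicts (9). Thus $T(V_j)$ is bounded, and
$$\|\phi\|_{H^1}^2\le C\mathcal E_{V_j}(\phi). \tag{10}$$

If $E$ is compact with zero capacity, there are smooth $0\le\psi_m\le1$, equal to one on $E$, that tend to zero in $H^1$. Then $M(E)\le\int\psi_mV_j+C2^{-cj}$. Letting $m\to\infty$ and then $j\to\infty$ shows that $M$ is diffuse. By mollification, the bound $|\langle V_j-M,\psi\rangle|\le C2^{-cj}\|\psi\|_\diamond$ now extends to all bounded $\psi\in H^1$.

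The functions $f_j=A_j^{-1}f$ are bounded in $\|\cdot\|_\diamond$, and
$$\mathcal E_{V_{j+1}}(f_{j+1}-f_j)=-\int F_jf_j(f_{j+1}-f_j)\le C2^{-cj}.$$
They therefore converge in $H^1$ to a bounded function $f_\infty$. For bounded $\psi\in H^1$, we replace $V_j$ by $M$ in $\mathcal E_{V_j}(f_j,\psi)=\langle f,\psi\rangle$, at a cost $O(2^{-cj})$. We then pass to the limit by dominated convergence along a subsequence. Bounded functions are dense in the form domain by truncation, so $f_\infty=A_M^{-1}f$. ∎

Now let $w$ be a white noise, $\beta>0$ and $\theta=\beta/(8\pi^2)$. Put
$$Z=\sqrt\beta\,Gw,\qquad Z_j=P_{n_j}Z,\qquad Z_0=0,\qquad Y_j=Z_{j+1}-Z_j,$$
so that $\mathbb EZ_j(x)^2=\theta t_{n_j}$. Define the remainders $v_j,v$ and the excess variance $q_j$ by
$$X_j=\sqrt\beta\,R_{n_j}(V_j)w=Z_j+v_j,\qquad X_\infty=\sqrt\beta\,A_M^{-1}w=Z+v,\qquad q_j=\mathbb EX_j^2-\theta t_{n_j}.$$
Lemma 3.2 gives $q_j\le C$. Note that $v_j$ is independent of $Z-Z_j$.

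**Lemma 3.4.** *For every $\beta>0$,*
$$\mathbb E\|v\|_{H^1}^2<\infty,\qquad\mathbb E\|v_j-v\|_2^2\le C2^{-cj},\qquad\|q_{j+1}-q_j\|_1\le C2^{-cj}.$$

*Proof.* For deterministic $h\in H^{-1}$, and with $k$ ranging over the frequencies of $Y_l$,
$$
\mathbb E\|hY_l\|_{H^{-1}}^2=\beta\sum_m|\hat h(m)|^2\sum_k\frac{\lambda_k^{-2}}{1+\lambda_{m+k}}\le C\sum_m\frac{|\hat h(m)|^2}{4^l+|m|^2}.
$$
Also $\mathbb E\|Y_l\|_\infty^2\le C(l+1)$ by (S). Using (8), we obtain for deterministic continuous $F$ that
$$\mathbb E\|FY_l\|_*^2\le C\min\big((l+1)\|F\|_*^2,\ 4^{-l}\|F\|_2^2\big). \tag{11}$$
With $l=\lceil j/4\rceil$, write
$$U_j:=V_{j+1}Z_{j+1}-V_jZ_j=\sum_{m<j}F_jY_m+(V_{j+1}-V_l)Y_j+V_lY_j.$$
We apply the first bound in (11) to the first two terms. To the last term we apply the second bound, with $\|V_l\|_2\le C4^l$. This gives $\mathbb E\|U_j\|_*^2\le C2^{-cj}$, and hence $\mathbb E\|V_jZ_j\|_*^2\le C$.

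Let $\tilde v_j=\sqrt\beta A_j^{-1}P_{n_j}w-Z_j$ and $\xi=\sqrt\beta\langle w,1\rangle$. Then $A_j\tilde v_j=\xi-V_jZ_j$. Lemma 3.1 and testing with $\tilde v_j$ give
$$\|\tilde v_j\|_\infty\le C|\xi|+\|Z_j\|_\infty,\qquad\|\nabla\tilde v_j\|_2^2\le(|\xi|+\|V_jZ_j\|_*)\|\tilde v_j\|_\diamond.$$
Thus $\mathbb E\|\tilde v_j\|_\diamond^2\le Cj^2$. The difference $e_j=\tilde v_{j+1}-\tilde v_j$ solves $A_{j+1}e_j=-F_j\tilde v_j-U_j$. By (10) and the Cauchy–Schwarz inequality,
$$\mathbb E\|e_j\|_{H^1}^2\le C\,\mathbb E\Big[\|e_j\|_\diamond\big(\|F_j\|_*\|\tilde v_j\|_\diamond+\|U_j\|_*\big)\Big]\le C2^{-cj}.$$
So $\tilde v_j$ converges geometrically in mean square in $H^1$. Its limit is $v$ by Lemma 3.3, because $\langle Z_j+\tilde v_j,f\rangle=\sqrt\beta\langle w,P_{n_j}A_j^{-1}f\rangle$. Lemma 3.2 gives $\mathbb E|v_j(x)-\tilde v_j(x)|^2\le C2^{-cj}$. This proves the first two claims.

Finally, $q_j=2\mathbb E[Z_jv_j]+\mathbb Ev_j^2$ and $\mathbb E[Y_jv_j]=0$, so
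$$q_{j+1}-q_j=2\mathbb E[Z_{j+1}(v_{j+1}-v_j)]+\mathbb E[v_{j+1}^2-v_j^2].$$
Since $\mathbb EZ_{j+1}^2\le Cj$, the last claim follows from the Cauchy–Schwarz inequality. ∎

We next need a stability estimate for exponentials. Fix $C_0$. A *$\theta$-pair* $(X,s)$ consists of a continuous centred Gaussian field $X=Bw$, with $B$ a deterministic operator, and a number $s$, such that
$$\|B\|_{(4)}\le C_0,\qquad\mathbb EX(x)X(y)\le\theta\log\frac1{|x-y|}+C_0,\qquad q:=\mathbb EX^2-s\le C_0.$$

**Lemma 3.5.** *Let $0<\theta<1$. For two $\theta$-pairs, $W=e^{2X-2s}$ and $W'=e^{2X'-2s'}$ satisfy*
$$\mathbb E\|W-W'\|_*\le C\eta^c,\qquad\eta=\|B-B'\|_{(4)}+\|q-q'\|_1,$$
*where $c=c(\theta)$ and $C=C(\theta,C_0)$.*

*Proof.* We may assume $\eta\le1$, since $\mathbb E\int(W+W')\le C$. Fix $p\in(1,2)$ with $p\theta<1$, and fix $D\in(2,4-2p\theta)$.

*Large scales.* Let $\Gamma(x,y)=\mathbb EX(x)X(y)$ and $\Gamma'(x,y)=\mathbb EX(x)X'(y)$. Their difference is the kernel of $B(B-B')^*$, so $\|\Gamma-\Gamma'\|_2\le C\eta$. We have $\mathbb EW(x)W'(y)=e^{2q(x)+2q'(y)+4\Gamma'(x,y)}$. The inequality $e^r-e^{r'}\le e^r\min(1,|r-r'|)$ gives
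$$\mathbb E\big[W(x)(W-W')(y)\big]\le C|x-y|^{-4\theta}\min\big(1,\ |q-q'|(y)+|\Gamma-\Gamma'|(x,y)\big).$$
The analogous bound holds with the pairs exchanged. Since $|x|^{-4\theta}\in L^p$, Hölder's inequality yields
$$\mathbb E\langle W-W',\phi\rangle^2\le C\eta^{1-1/p}\qquad\text{for }0\le\phi\le1.$$
As $0\le p_\varepsilon\le C\varepsilon^{-2}$, it follows that
$$\mathbb E\|S_\varepsilon(W-W')\|_1\le C\varepsilon^{-2}\eta^c\qquad(0<\varepsilon\le1). \tag{12}$$

*Small scales.* Let $Q$ be a dyadic cube of side $r\le1/2$, and write $W(Q)=\int_QW$. For $0<\delta<r$, let $Y$ be a centred Gaussian field on $Q$ with covariance
$$\frac\theta2\int_{\delta^2}^{r^2}e^{-|x-y|^2/t}\,\frac{dt}t=\theta\log\frac r{|x-y|+\delta}+O(1).$$
Let $\zeta$ be an independent centred Gaussian variable with variance $\theta\log(1/r)+C$. Since $\Gamma$ is bounded, it is dominated on $Q$ by the covariance of $\zeta+Y$ once $\delta$ is small. By (K), and by bounding the $p$-th moment of the integral involving $Y$ through its second moment,
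$$
\mathbb EW(Q)^p\le Ce^{2p(p-1)\mathbb E\zeta^2}\Big(\iint_{Q^2}\frac{r^{4\theta}\,dx\,dy}{|x-y|^{4\theta}}\Big)^{p/2}\le Cr^{4p-2\theta p(p-1)}.
$$
For $\Lambda\ge1$, let $E$ be the union of all such cubes with $W(Q)>\Lambda r^D$. Then
$$\mathbb EW(E)\le\sum_Q(\Lambda r^D)^{1-p}\,\mathbb EW(Q)^p\le C\Lambda^{1-p}\sum_{r\text{ dyadic}}r^{(p-1)(4-2p\theta-D)}\le C\Lambda^{1-p}.$$

The function $g=W1_{E^c}$ gives mass at most $\Lambda r^D$ to every dyadic cube of side $r\le1/2$. Summing the heat kernel over cubes of side comparable to $\sqrt t$ gives $\|S_tg\|_\infty\le C\Lambda t^{D/2-2}$ for $t\le1$. Also $\|S_tg\|_1\le C\Lambda$. Since $D>2$, we can choose $\sigma\in(2-D/2,1)$, and then
$$\|g\|_{H^{-\sigma}}^2\le C\int_0^1t^{\sigma-1}\|S_tg\|_2^2\,dt\le C\Lambda^2.$$
Estimating $g-S_\varepsilon g$ in $H^{-1}$ and the rest in $L^1$, we find
$$\mathbb E\|W-S_\varepsilon W\|_*\le C\Lambda\varepsilon^{(1-\sigma)/2}+C\Lambda^{1-p}.$$
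The choice $\Lambda=\varepsilon^{-(1-\sigma)/4}$ makes this $O(\varepsilon^c)$. The same holds for $W'$. We combine these bounds with (12) and take $\varepsilon$ to be a small power of $\eta$. ∎

We can now complete the induction step.

**Lemma 3.6.** *Let $\theta<b$. Put $W_j=e^{2X_j-2\theta t_{n_j}}$ and $V_j^+=\min(W_j,n_j^{2b})$. Then $\mathbb E\|W_j-V_j^+\|_1\le C2^{-cj}$, and $(V_j^+)$ is almost surely admissible with a deterministic exponent. Its limit is also the limit in probability of $e^{2S_\varepsilon X_\infty-2\theta K_{2\varepsilon}(0)}dx$ as $\varepsilon\to0$.*

*Proof.* Put $B_j=\sqrt\beta R_{n_j}(V_j)$ and $B=\sqrt\beta A_M^{-1}$. The Schatten norm is dominated by the Hilbert–Schmidt norm, so
$$\|B_j-B\|_{(4)}\le\sqrt\beta\,\|G(I-P_{n_j})\|_{(4)}+\big(\mathbb E\|v_j-v\|_2^2\big)^{1/2}\le C2^{-cj}.$$
By Lemma 3.2, the $(X_j,\theta t_{n_j})$ are $\theta$-pairs with a common $C_0$. Lemmas 3.4 and 3.5 give $\mathbb E\|W_{j+1}-W_j\|_*\le C2^{-cj}$. For $1<p<b/\theta$,
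$$\mathbb E\|W_j-V_j^+\|_1\le n_j^{-2b(p-1)}\,\mathbb E\int W_j^p\le Cn_j^{-2(p-1)(b-p\theta)}.$$
Markov's inequality and the Borel–Cantelli lemma give the second condition in (9).

The masses $\int W_j$ converge almost surely and in mean. Their expectations satisfy $\int e^{2q_j}\ge e^{2\int q_j}$, so they are bounded away from zero. Hence the limit is positive with positive probability. Adding a trigonometric polynomial $f$ to $w$ changes $X_j$ by $B_jf$, which is bounded uniformly in $j$ by Lemmas 3.1–3.3. The event $\{\int W_j\to0\}$ is therefore a tail event of the Fourier coefficients of $w$. By Kolmogorov's zero–one law it has probability zero. This proves admissibility.

It remains to identify the limit. The covariances of $X_j$ converge in $L^2(\mathbb T\times\mathbb T)$, so that of $X_\infty$ is at most $\theta K_0(x-y)+C$ almost everywhere. By positivity of $S_\varepsilon$, the $(S_\varepsilon X_\infty,\theta K_{2\varepsilon}(0))$ are $\theta$-pairs with a common $C_0$. Their excess variance is
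$$q^\varepsilon=2\mathbb E[S_\varepsilon Z\,S_\varepsilon v]+\mathbb E(S_\varepsilon v)^2.$$
Choose $j$ with $2^j\asymp\varepsilon^{-1/4}$. Then $\|S_\varepsilon B-B_j\|_{(4)}\to0$ and $\mathbb E\|S_\varepsilon v-v_j\|_2^2\le C2^{-cj}$. By the independence of $v_j$ and $Z-Z_j$,
$$\mathbb E[S_\varepsilon Z\,S_\varepsilon v]-\mathbb E[Z_jv_j]=\mathbb E[S_\varepsilon Z\,(S_\varepsilon v-v_j)]+\mathbb E[(S_\varepsilon Z_j-Z_j)v_j].$$
The $L^1$ norm of this expression is at most $C\sqrt j\,2^{-cj}+C\varepsilon4^j$, which tends to zero. Hence $\|q^\varepsilon-q_j\|_1\to0$, and Lemma 3.5 shows that the two limits agree. ∎

**Theorem 3.7.** *Let $J\ge1$ and $\beta_0,\dots,\beta_{J-1}<8\pi^2$, and let $\beta_J>0$ be arbitrary. Then (6) has a unique renormalised solution, and $u_i-\sqrt{\beta_i}\,Gw_i\in H^1$ almost surely. For every $b\in(\max_{i<J}\theta_i,1)$ there is $c>0$ such that the solution of (5) satisfies*
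$$n^c\|u_i^n-P_nu_i\|_2\to0\quad(i\le J),\qquad n^c\|V_i^n-M_i\|_*\to0\quad(i<J)$$
*in probability. In particular, $u_i^n\to u_i$ in probability in $H^{-s}$ for every $s>0$.*

*The floor may always be omitted from $V^n_{J-1}$. It may be omitted from all layers if $\theta_i<3-2\sqrt2$ for $i\le J-2$.*

*Proof.* Fix a sequence $(n_j)$ as above. The constant sequence $\kappa_0^2$ is admissible. Suppose that $(V_{i-1}^{n_j})_j$ is almost surely admissible, with limit $M_{i-1}$. We condition on $w_0,\dots,w_{i-1}$ and apply the lemmas with $w=w_i$. Lemmas 3.3 and 3.4 construct $u_i$, and $\|u_i^{n_j}-P_{n_j}u_i\|_2\le\|v_j-v\|_2$ decays geometrically almost surely. If $i<J$, Lemma 3.6 shows that $(V_i^{n_j})_j$ is almost surely admissible and that its limit satisfies (6).

This proves existence, and almost sure convergence at the stated rates along $(n_j)$. By uniqueness, the limit depends on neither $(n_j)$ nor $b$. The exponent does not depend on $(n_j)$ either. Every sequence of integers tending to infinity has a subsequence contained in some such $(n_j)$. Convergence in probability therefore holds along all integers.

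For the last floor, write $W=W^n_{J-1}$ and $V=V^n_{J-1}$, and let $e=\sqrt{\beta_J}R_n(W)w_J-u_J^n$. Then $\mathcal E_W(e)=-\int(W-V)u_J^ne$, so the Cauchy–Schwarz inequality gives
$$\mathcal E_V(e)\le\mathcal E_W(e)\le\int(W-V)(u_J^n)^2.$$
Along $(n_j)$, the expectation of the right side given $w_0,\dots,w_{J-1}$ is at most $Cj\|W-V\|_1$. This decays geometrically almost surely by Lemma 3.6, and (10) proves the claim.

Finally, Lemma 3.2 and (S) give, for each $\delta>0$,
$$\|W_i^n\|_\infty\le n^{2(\sqrt{8\theta_i}-\theta_i+\delta)}$$
with probability tending to one. If $\theta_i<3-2\sqrt2$, then $\sqrt{8\theta_i}-\theta_i<1$. For $b$ close to one, the remaining floors are thus inactive with probability tending to one. ∎

**Remark 1.** Up to a constant, $M_0$ is a classical chaos measure. It is singular and has dimension $4-2\theta_0$ [11]. The limiting prior is therefore controlled by a fractal measure in place of a length-scale function. The condition $\theta_0<1$ says that this measure has dimension greater than two, the critical dimension for capacity in $\mathbb R^4$.

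## 4. Sharpness of the threshold

Let $V$ be a random potential independent of $w$, and let $u^n=\sqrt\beta R_n(V)w$. Suppose that some $\phi\in H_n$ satisfies
$$\|1-\phi\|_{H^1}^2+\int V\phi^2\le\varepsilon<1. \tag{13}$$
Given $V$, the variable $\langle u^n,1\rangle$ is centred Gaussian. By (4), its standard deviation is
$$\sqrt\beta\,\|R_n(V)1\|_2\ge\sqrt\beta\,\langle1,R_n(V)1\rangle\ge\sqrt\beta\,(1-\sqrt\varepsilon)^2/\varepsilon.$$
To prove that $|\langle u^n,1\rangle|\to\infty$ in probability, it therefore suffices to find such a $\phi$ with probability at least $1-\varepsilon$, for every $\varepsilon$ and all large $n$.

**Theorem 4.1.** *Let $0\le i<J$ and $\theta_0,\dots,\theta_{i-1}<b<1\le\theta_i$. Whether or not the floor is used in $V_i^n$, we have $|\langle u_{i+1}^n,1\rangle|\to\infty$ in probability.*

*Proof.* It is enough to work along a sequence $(n_j)$, conditionally on $w_0,\dots,w_{i-1}$. We use the notation of Lemma 3.4 for layer $i$, and verify (13) for the larger potential $W_j=e^{2X_j-2\theta t_{n_j}}$.

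Put
$$z_l=\sqrt\theta\,(2t_{n_l}+\log l),\qquad\psi_l=\min\big(1,(Z_l-z_l)_+\big),\qquad\phi=1-\max_{L\le l\le L'}\psi_l.$$
The Gaussian tail bound gives $\mathbb P(Z_l(x)>z_l)\le C4^{-l}l^{-2}$. By stationarity, $\nabla Z_l(x)$ is independent of $Z_l(x)$, and $\mathbb E|\nabla Z_l(x)|^2\le C4^l$. Hence
$$\mathbb E\|1-\phi\|_{H^1}^2\le\sum_{l\ge L}\mathbb E\|\psi_l\|_{H^1}^2\le C/L.$$

Let $j\ge L'$. Weighting the probability measure by $W_j(x)/\mathbb EW_j(x)$ shifts each $Z_l(x)$, $l\le j$, by
$$2\mathbb E[Z_l(x)X_j(x)]\ge2\theta t_{n_l}-2\Xi_j(x),\qquad\Xi_j=\sum_{m<j}\big|\mathbb E[Y_mv_j]\big|.$$
With $v_0=0$, we have $\mathbb E[Y_mv_j]=\mathbb E[Y_m(v_j-v_m)]$. Lemma 3.4 therefore gives $\|\Xi_j\|_2\le C$.

Now $\phi(x)=0$ unless $Z_l(x)<z_l+1$ for all $l\in[L,L']$. We use $\theta\ge\sqrt\theta$ and $\mathbb EW_j(x)\le C$, and split $\mathbb T$ according to whether $\Xi_j>\Lambda$. This gives
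$$\mathbb E\int W_j\phi^2\le\frac C{\Lambda^2}+C\,\mathbb P\Big(Z_l(0)\le\sqrt\theta\log l+1+2\Lambda\ \text{ for all }l\in[L,L']\Big).$$
The sequence $Z_l(0)$ has independent Gaussian increments and variance comparable to $l$. By the zero–one law, $\limsup_lZ_l(0)/\sqrt l=\infty$ almost surely. The last probability thus tends to zero as $L'\to\infty$.

Choosing $L$ and $\Lambda$ large, and then $L'$ large, makes the expectation of the left side of (13) arbitrarily small, uniformly in $j\ge L'$. Finally, we replace $\phi$ by its Fejér mean in $H_{n_j}$. This does not increase $\|1-\phi\|_{H^1}$. The Fejér means converge uniformly to $\phi$ and $\mathbb E\int W_j\le C$, so the other term changes by $o(1)$ in probability. ∎

One might hope that another power of $n$ repairs this divergence. For one hyperprior layer, the next theorem rules this out. Define
$$a_c(\theta)=\begin{cases}\theta,&\theta\le1,\\2\sqrt\theta-1,&\theta\ge1.\end{cases}$$

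**Theorem 4.2.** *Let $a\in\mathbb R$ and $\theta=\theta_0$. Let $u_1^n=\sqrt{\beta_1}R_n(V)w_1$, where $V=e^{2u_0^n-2at_n}$ has no floor.*

(i) *If $a<a_c(\theta)$, then $\langle u_1^n,f\rangle\to0$ in probability for every $f\in L^2$.*

(ii) *If $a>a_c(\theta)$, or if $a=a_c(\theta)$ and $\theta\ge1$, then $|\langle u_1^n,1\rangle|\to\infty$ in probability.*

(iii) *If $a=a_c(\theta)$ and $\theta<1$, then $u_1^n$ converges as in Theorem 3.7.*

*Proof.* Part (iii) is contained in Theorem 3.7. Put $Z^n=\sqrt{\beta_0}\,GP_nw_0$. By (3), its covariance is $\theta K_{1/n^2}+O(1)$. The Fourier coefficients of $u_0^n-Z^n$ have standard deviation $O((1+|k|)^{-4})$. Applying (S) to dyadic blocks gives
$$\sup_n\mathbb E\|u_0^n-Z^n\|_\infty<\infty. \tag{14}$$

(i) The supremum of $\theta(2\alpha-\alpha^2)$ over $\alpha\in(0,1]$ with $\alpha^2\theta<1$ is $a_c(\theta)$. Choose such an $\alpha$ and a number $a'$ with $a<a'<\theta(2\alpha-\alpha^2)$. Put
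$$m=\lfloor\log n\rfloor,\quad X=Z^n-Z^m,\quad t=t_n-t_m,\quad V'=e^{2X-2a't},\quad W=e^{2\alpha X-2\alpha^2\theta t}.$$
By (14) and (S), $V\ge V'$ with probability tending to one. Lemma 3.5, applied to the $\alpha^2\theta$-pairs $(\alpha X,\alpha^2\theta t)$ and $(0,0)$, gives $\mathbb E\|W-1\|_*\le Cm^{-c}$. For fixed $L>0$ and small $\delta>0$,
$$
\mathbb E(LW-V')_+\le L^{1+\delta}\,\mathbb E\big[W^{1+\delta}V'^{-\delta}\big]=L^{1+\delta}e^{2\delta t\,[a'-\theta(2\alpha-\alpha^2)+\delta\theta(1-\alpha)^2]}\to0.
$$
Lemma 3.1 now shows that, with probability tending to one,
$$1=\int V\tau\ge LT-\big(L\|W-1\|_*+\|(LW-V')_+\|_1\big)\|\tau\|_\diamond\ge LT-o(1)(1+T).$$
As $L$ is arbitrary, $T=T(V)\to0$ in probability. By (4), the norm of $R_n(V)$ on $L^2$ is at most $T+C$. For bounded $f$,
$$\|R_n(V)f\|_2^2\le(T+C)\langle f,A_V^{-1}f\rangle\le(T+C)\,T\,\|f\|_\infty^2.$$
This proves (i) for bounded $f$, and then for all $f\in L^2$ by density.

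(ii) If $\theta<1$ and $a>\theta$, then $\mathbb E\int V\to0$, and we take $\phi=1$ in (13). If $\theta=1$, then $V\le W_0^n$, and the test function from Theorem 4.1 applies. Suppose therefore that $\theta>1$. By (14) and monotonicity in $a$, it suffices to make the left side of (13) tend to zero in mean for $\widehat V=e^{2Z^n-2a_c(\theta)t_n}$.

Partition $\mathbb T$ into $n^4$ cubes $Q$ of side $1/n$, and put $m_Q=n^2\int_Q\widehat V$. Fix $0<\delta<\theta^{-1/2}$. For each cube with $m_Q>1$, put $\rho_Q=m_Q^{\delta/2}$. Choose a radial cutoff $0\le\psi_Q\le1$ which equals one within distance $\rho_Q/n$ of $Q$ and satisfies $\|\psi_Q\|_{H^1}^2\le C\rho_Q^2/n^2$. With $\chi_n$ from Lemma 3.2, let
$$\phi=\chi_n\big(1-\max_Q\psi_Q\big)\in H_n,$$
where an empty maximum is zero. The kernel of $\chi_n$ decays faster than any power of $n|x|$. Hence $\phi^2\le C\min(1,1/m_Q)$ on each $Q$, and
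$$\|1-\phi\|_{H^1}^2+\int\widehat V\phi^2\le Cn^{-2}\sum_Q\Psi(m_Q),\qquad\Psi(m)=\min(m,m^\delta). \tag{15}$$

On $Q$, the covariance of $Z^n$ is at least $\theta t$, where now $t=\log n-C$. The function $\Psi$ is concave. We apply (K) to compare $Z^n$ with the constant field $\sqrt\theta\,(2t+y)$, where $y\sim N(-2t,t)$. Since $1+a_c(\theta)=2\sqrt\theta$, we obtain
$$\mathbb E\Psi(m_Q)\le C\,\mathbb E\Psi\big(e^{2\sqrt\theta y}\big)\le\frac{Ce^{-2t}}{\sqrt t}\int_{\mathbb R}\Psi\big(e^{2\sqrt\theta y}\big)e^{-2y}\,dy.$$
The integral is finite because $\delta\sqrt\theta<1<\sqrt\theta$. The expectation of (15) is therefore $O((\log n)^{-1/2})$. ∎

**Remark 2.** The unrenormalised scheme has $a=0$, so its layer $u_1^n$ collapses for every $\beta_0>0$. The change of form of $a_c$ at $\theta=1$ resembles the freezing transition of chaos measures [19]. For the measures themselves, that transition occurs only at $\theta=2$.

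## 5. Bayesian inference

As in [6], consider finitely many measurements $y_k=\langle u_J,h_k\rangle+e_k$, where $h_k\in L^2$ and the errors are Gaussian with invertible covariance $\mathbf E$. Formula (6) defines $\langle u_J,h\rangle$ for every $h\in L^2$. Put
$$\Phi(u,\mathbf y)=\tfrac12\big|\mathbf E^{-1/2}\big(\mathbf y-(\langle u,h_k\rangle)_k\big)\big|^2.$$
The non-centred algorithm of [6] samples the noises $w=(w_0,\dots,w_J)$. Let $\tilde\mu_n^{\mathbf y}$ and $\tilde\mu^{\mathbf y}$ be the probability measures whose densities with respect to the law of $w$ are proportional to $e^{-\Phi(u_J^n,\mathbf y)}$ and $e^{-\Phi(u_J,\mathbf y)}$.

**Corollary.** *Under the assumptions of Theorem 3.7, $\tilde\mu_n^{\mathbf y}\to\tilde\mu^{\mathbf y}$ in total variation for every $\mathbf y$. The joint posterior of $(u_0^n,\dots,u_J^n)$ converges weakly on $(H^{-s})^{J+1}$ for every $s>0$. For the unrenormalised scheme with $J=1$, the measure $\tilde\mu_n^{\mathbf y}$ converges instead to the prior law of $w$, whatever the data.*

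*Proof.* For $h\in L^2$,
$$\langle u_J^n-u_J,h\rangle=\langle u_J^n-P_nu_J,h\rangle+\langle u_J,P_nh-h\rangle.$$
The first term tends to zero in probability by Theorem 3.7. So does the second, because $A_{M_{J-1}}^{-1}$ is bounded. The likelihoods lie in $(0,1]$, so they converge in mean to a positive limit. This gives convergence in total variation. Combined with the convergence of the layers, it gives the weak convergence. In the unrenormalised case, Theorem 4.2(i) shows that the likelihood tends to the constant $e^{-\Phi(0,\mathbf y)}$. ∎

## 6. Conclusion

We have shown that multi-layered Gaussian priors extend to dimension four after one explicit renormalisation per layer. The limit is a chain of conditionally Gaussian distributions, each controlled by the chaos of its predecessor. The renormalised Galerkin priors and posteriors converge when all hyperprior intensities are below $8\pi^2$, and the prior diverges as soon as one of them reaches this value.

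Two questions remain open. We have not removed the floor from inner layers with $3-2\sqrt2\le\theta_i<1$. Also, Theorem 4.2 concerns pure powers of $n$. It does not exclude that logarithmic corrections to $n^{a_c(\theta)}$ produce a limit of a different kind for $\theta\ge1$.
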